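# Limits of efficient evolutionary dynamics with Markov games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatti, Panozzo and Restelli reduced the replicator dynamics of an extensive-form game from the size of the normal form to the size of the game tree. We ask whether a second exponential reduction is possible when the tree unfolds a small Markov game. We consider continuous time, two agents, a finite horizon, observed actions, total absolute rewards at most one, and fully mixed Markov initial strategies.

An exact reduction is impossible in general. In a game with $H+2$ states, every autonomous rational differential system that reproduces one agent's payoff needs $2^H-H-1$ variables, about half the dimension of the sequence form. An approximate reduction is possible. In a game described by $n$ bits, any sequence-form coordinate at time $T$ can be computed within $\varepsilon$ in time $\mathrm{poly}(n)\,2^{O(\sqrt N\log N)}$, where $N=\lceil T+\log_2(1/\varepsilon)\rceil$. Finally, prediction with constant error and $T$ in unary is NP-hard, and under the Exponential Time Hypothesis the square root cannot be replaced by a smaller power.

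## Introduction

Evolutionary game theory describes how populations of adaptive agents change their strategies over time. Its central model is the replicator dynamics, which has one variable per pure strategy. In an extensive-form game, the number of pure strategies can be exponential in the size of the tree (Cressman 2003).

Gatti, Panozzo and Restelli (2013) removed this exponential by writing the dynamics in the *sequence form* of von Stengel (1996). Lanctot (2014) developed their dynamics further, and Gatti and Restelli (2016) treated other dynamics. Farina et al. (2022) obtained iterations linear in the size of the tree for multiplicative weights. All these methods keep a variable for every information set.

The tree itself is often exponentially larger than the rules of the game, as in repeated games and, more generally, *Markov games*. Backward induction avoids this growth by working on states rather than histories. So do multiplicative weights for a single agent in a deterministic graph (Takimoto and Warmuth 2003). There are also evolutionary dynamics defined directly on states (Hennes, Tuyls and Rauterberg 2009), but they are not designed to reproduce the normal-form trajectory.

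The closest negative results do not decide whether that trajectory can be followed efficiently. Andrade, Frongillo and Piliouras (2023) prove that the replicator dynamics is Turing complete, which concerns unbounded times. Foster, Golowich and Kakade (2023) prove hardness of no-regret learning in Markov games, but there the standard regret bound of the replicator dynamics becomes useful only after exponential time. We know of no earlier bound for the question itself. Our contributions, in the setting stated in the abstract, are the following.

- We show that, among exact rational differential systems, the dimension of the sequence form is worst-case optimal up to a factor $2+o(1)$. This holds for a single trajectory of a game in which each agent's payoff depends only on her own actions.
- We give an algorithm that predicts the dynamics in time $\mathrm{poly}(n)\,2^{O(\sqrt N\log N)}$, however large the tree is. This is polynomial for $N=O((\log n/\log\log n)^2)$.
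- We show that prediction with constant error is NP-hard, with two actions per state and uniform initial strategies. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $\mathrm{poly}(n)\,2^{T^{\alpha}}$ with $\alpha<1/2$.

## Game theoretical preliminaries

**Markov games.** A game has a finite acyclic graph of states and an initial state. At a non-terminal state $s$, agents 1 and 2 simultaneously choose actions $a$ and $b$, and chance draws the next state $s'$. An agent may have only one action. The *transition* $e=(s,a,b,s')$ has chance probability $P(e)>0$ and pays $u_i(e)$ to agent $i$. We fix the unit of time by requiring $\sum_e|u_i(e)|\le1$ along every play.

A *history* $h$ is a path from the initial state, and $he$ is its extension by $e$. Both agents observe the history. Their initial strategies $\sigma_i^0(\cdot\mid s)$ are fully mixed and depend only on the state. All data are rational, and $n$ is their total length in bits.

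**Example 1.** In the *digit game*, agent 1 chooses $H$ bits in turn and receives $2^{-k}$ if the $k$-th bit is 1. Then agent 2 chooses one bit and receives its value. The initial strategies are uniform. There are $H+2$ states and $2^{H+1}-1$ non-terminal histories.

**Normal form and sequence form.** A *plan* $p$ selects an action at every non-terminal history. It *plays* the *sequence* $q=(h,a)$ if it selects the agent's actions along $h$ and selects $a$ at $h$. Given a distribution $\pi_i$ over plans, $x_i(q)$ is the probability of playing $q$. The initial distribution $\pi_i^0$ draws actions independently according to $\sigma_i^0$. The normal-form payoff matrix $U_i$ has the plans of agent $i$ as rows, and its entries lie in $[-1,1]$.

**Replicator dynamics.** For a vector $\theta$ of scores, let $\mathrm{soft}_i(\theta)$ be the vector $(\pi_i^0(p)e^{\theta(p)})_p$ divided by its sum. The normal-form replicator trajectory from $\pi^0$ is

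$$\pi_i=\mathrm{soft}_i(\theta_i),\qquad \dot\theta_i=U_i\pi_{-i},\qquad\theta_i(0)=0.\tag{1}$$

The corresponding $x_i(q,t)$ solve the sequence-form equation of Gatti, Panozzo and Restelli, as we recall in the Appendix.

We use two properties of $\mathrm{soft}_i$. For real scores, its derivative in direction $v$ has $\ell_1$ norm $\mathbb E|v-\mathbb Ev|\le\|v\|_\infty$, so

$$\|\mathrm{soft}_i(\theta)-\mathrm{soft}_i(\theta')\|_1\le\|\theta-\theta'\|_\infty.\tag{2}$$

For complex scores with $\|\mathrm{Im}\,\theta\|_\infty\le1$, each term of the normalizing sum has real part at least half its modulus. Hence $\mathrm{soft}_i$ is holomorphic there and

$$\|\mathrm{soft}_i(\theta)\|_1\le2.\tag{3}$$

**Clocks.** The *clock* $c_i(h)$ is the probability that the moves of chance and of the opponent agree with $h$. It equals 1 at the root. Under behavioral strategies $\sigma_1,\sigma_2$,

$$c_1(he)=c_1(h)\,\sigma_2(b\mid h)P(e),\qquad c_2(he)=c_2(h)\,\sigma_1(a\mid h)P(e).\tag{4}$$

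The *cumulative clock* is $C_i(h,t)=\int_0^tc_i(h,t')\,dt'$. Let $E_i(h,a)$ be the set of transitions from $h$ in which agent $i$ takes action $a$. The score $\theta_i(p)$ is the sum, over the sequences played by $p$, of

$$\varphi_i(h,a)=\sum_{e\in E_i(h,a)}u_i(e)\,C_i(he).\tag{5}$$

The following recursion is standard (cf. Farina et al. 2022). The Appendix contains a proof.

**Lemma 2.** *Given real numbers $\varphi_i(h,a)$, let $\theta(p)$ be their sum over the sequences played by $p$. Put $Z_i(h)=1$ at terminal histories. At any other history, ending in state $s$, put*

$$Z_i(h,a)=e^{\varphi_i(h,a)}\prod_{e\in E_i(h,a)}Z_i(he),\qquad Z_i(h)=\sum_a\sigma_i^0(a\mid s)Z_i(h,a),$$

$$\sigma_i(a\mid h)=\sigma_i^0(a\mid s)\,Z_i(h,a)/Z_i(h).\tag{6}$$

*Then the set of played sequences has the same law under $\mathrm{soft}_i(\theta)$ and under $\sigma_i$. Moreover, $Z_i(h)$ is the expectation, under the initial strategy, of the exponential of the score in the subgame at $h$.*

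**Definition 3 (Prediction).** Given a game with its initial strategies, a sequence $q$ of agent $i$, an integer $T\ge1$ and $\varepsilon\in(0,1/2]$, compute $x_i(q,T)$ within $\varepsilon$. We write $N=\lceil T+\log_2(1/\varepsilon)\rceil$.

## Exact replicator dynamics for Markov games

Two histories ending in the same state can have different clocks, so strategies need not remain Markov. We first show that no small set of other variables can replace the histories.

**Theorem 4.** *Given*

- *the expected payoff $y(t)$ of agent 2 under the replicator dynamics in the digit game,*
- *a solution $w(t)\in\mathbb R^d$ of $\dot w=f(w)$ such that $y(t)=f_0(w(t))$ near $t=0$, where $f$ and $f_0$ are rational and defined along this solution,*

*we have $d\ge2^H-H-1$.*

*Proof.* Put $K=2^H$ and $z=e^{t/K}$. Agent 1 writes the binary number $j/K$ with probability
$$r_j=\frac{z^j(z-1)}{z^K-1},\qquad 0\le j<K.$$
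This is also the clock of agent 2 after that number. With $E_j=\exp\int_0^tr_j$, Lemma 2 gives
$$1-y=\sum_j\frac{r_j}{1+E_j}.$$

Let $\mathbb F=\mathbb C(z)$ and $\mathbb L=\mathbb F(E_0,\dots,E_{K-1})$, viewed as fields of meromorphic germs at $0$. Since $\dot E_j=r_jE_j$, this is a Picard–Vessiot extension. Its differential Galois group $\mathcal G$ is a closed subgroup of $(\mathbb C^*)^K$, acting by rescaling the $E_j$. We use two standard facts (van der Put and Singer 2003, Chapter 1):

- the fixed field of $\mathcal G$ is $\mathbb F$;
- the transcendence degree of $\mathbb L$ over an intermediate differential field is the dimension of the subgroup fixing that field.

First, we bound $\dim\mathcal G$. A character $\nu\in\mathbb Z^K$ is trivial on $\mathcal G$ exactly when $\prod_jE_j^{\nu_j}\in\mathbb F$. With $Q(z)=\sum_j\nu_jz^j$, the logarithmic differential of this product is
$$\frac{K\,Q(z)(z-1)}{z(z^K-1)}\,dz.$$
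Its residue at a $K$-th root of unity $\zeta\ne1$ is $(\zeta-1)Q(\zeta)$. If the product is rational in $z$, this residue is an integer.

Choose a root $\zeta_k$ of order $2^k$ for each $1\le k\le H$. The numbers $Q(1)$ and $(\zeta_k-1)Q(\zeta_k)$ define an additive map from the trivial characters to $\mathbb Z^{H+1}$. It is injective: if they all vanish, then by conjugation $Q$ vanishes at all $K$-th roots of unity, while $\deg Q<K$. Thus $\dim\mathcal G\ge K-H-1$.

Second, the stabilizer of $y$ is finite. Otherwise it contains a subgroup $\lambda\mapsto(\lambda^{m_j})_j$ with $0\ne m\in\mathbb Z^K$, and
$$\sum_j\frac{r_j}{1+\lambda^{m_j}E_j}$$
is independent of $\lambda>0$. By analyticity in $t$, this also holds at $t=1$, where $r_j>0$ and $E_j>1$. As rational functions of $\lambda$, the terms with $m_j>0$ have poles only inside the unit circle, and those with $m_j<0$ only outside. The residue of a term at its pole $\lambda_0$ is $-r_j\lambda_0/m_j$. Terms sharing a pole therefore cannot cancel, a contradiction.

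Hence $\mathbb F(y,\dot y,\ddot y,\dots)$ has transcendence degree at least $K-H-1$ over $\mathbb F$. All derivatives of $y$ are rational in $w$, so this degree is at most $d$. ∎

The sequence-form replicator dynamics is a rational system with $2^{H+1}-1$ free coordinates in this game, so the bound is tight up to a factor $2+o(1)$.

## Approximate replicator dynamics for Markov games

The algorithm rests on two observations. Only a few histories ever give both agents a large clock. Below the other histories, one agent hardly moves, and her effect can be expanded in a power series computed on states.

We first replace continuous time by a few stages, using the Picard–Chebyshev iteration (Clenshaw and Norton 1963). The proof is in the Appendix.

**Lemma 5.** *There are positive integers $M,B=\mathrm{poly}(N)$ and $\Gamma=2^{O(N\log N)}$, and real weights $w_{ml}$ computable to any number of bits in polynomial time, with $\sum_l|w_{ml}|\le B$, such that in every game the scheme*

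$$\theta_i^m=\sum_{l<m}w_{ml}\,U_i\,\mathrm{soft}_{-i}(\theta_{-i}^l)+d_i^m,\qquad 1\le m\le M,\tag{7}$$

*has the following properties:*

- *if all errors $d_i^m$ vanish, then $\|\theta_i^M-\theta_i(T)\|_\infty\le\varepsilon/2$;*
- *real errors with $\|d_i^m\|_\infty\le\gamma$ change each $\theta_i^m$ by at most $\Gamma\gamma$.*

Without errors, stage $m$ is given by (4)–(6) with $C_i^m=\sum_{l<m}w_{ml}c_i^l$. We fix

$$\rho=\frac1{16B^2},\quad R=nN^{\lceil\sqrt N\rceil},\quad\delta=\frac{\rho}{8nR},\quad W=n+\frac{4nM^2}{\delta^2},\quad\gamma=\frac{\min(\varepsilon,\delta)}{2\Gamma}.$$

**Lemma 6.** *In the scheme without errors, at most $4nM^2/\delta^2$ histories satisfy both $\max_lc_1^l(h)>\delta/2$ and $\max_lc_2^l(h)>\delta/2$.*

*Proof.* Fix stages $l,l'$. The product $c_1^l(h)c_2^{l'}(h)$ is at most the probability of $h$ when agent 1 uses her strategy of stage $l'$ and agent 2 uses hers of stage $l$. These probabilities sum to at most $n$, because a play visits at most $n$ histories. So at most $4n/\delta^2$ products exceed $\delta^2/4$. Now sum over $l,l'$. ∎

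Suppose that the recursion is applied without errors from a history $h$ downward. Everything in its subgame is then determined by its state $s$ and its clock vectors $c_i=(c_i^l(h))_l$. We write
$$\ln Z_i^m(h)=F_i^m(s;c_1,c_2).$$
This depends only on the components $l<m$ of the clocks. The next proof truncates a log-partition function in a region free of zeros, an idea due to Barvinok (2016).

**Lemma 7.** *Given a state $s$ and rational vectors $c_1,c_2\in[0,1]^M$ of length $\mathrm{poly}(n,N)$ bits, one of which has all components at most $\delta$, every $F_i^m(s;c_1,c_2)$ can be computed within $\gamma/(2nW)$ in time $\mathrm{poly}(n)N^{O(\sqrt N)}$.*

*Proof.* By symmetry, assume $\|c_2\|_\infty\le\delta$.

*Deformation.* If agent 2 keeps her initial strategy, a transition $e$ multiplies the clock of agent 1 by a constant $\nu_e\ge2^{-n}$, namely $P(e)$ times the initial probability of agent 2's action. Choose an integer $k_e\ge0$ with
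$$\kappa_e=\delta k_e+\ln\nu_e\in[0,2\delta].$$
Multiply the right side of the first equation in (4) by $\exp((\lambda-1)\kappa_e)$. This defines functions $F_i^m(s;c_1,c_2,\lambda)$, and we need their values at $\lambda=1$.

*Analyticity.* We claim that, for every state and every real $\bar c\in[0,1]^M$, these functions are holomorphic and bounded by $B+3$ on the polydisc

$$\|c_1-\bar c\|_\infty\le\rho,\qquad\|c_2\|_\infty\le\rho,\qquad|\lambda|\le R.\tag{8}$$

In the normal form of the subgame, the scores satisfy
$$\theta_1^m=\sum_{l<m}w_{ml}c_1^l\,\tilde U_1\,\mathrm{soft}_2(\theta_2^l),\qquad\theta_2^m=\sum_{l<m}w_{ml}c_2^l\,U_2\,\mathrm{soft}_1(\theta_1^l),$$
where $\tilde U_1$ absorbs the extra factors into the rewards. Along a path, $|(\lambda-1)\sum\kappa_e|\le4nR\delta=\rho/2$. Hence the entries of $\tilde U_1-U_1$ have modulus at most $\rho$.

We prove by induction that $\|\theta_2^m\|_\infty\le2B\rho$ and that $\theta_1^m$ is within 1 of a real vector of norm at most $B$. The first assertion follows from (3) at earlier stages. For the second, the bound $\|\theta_2^l\|_\infty\le2B\rho\le1/8$ gives $\|\mathrm{soft}_2(\theta_2^l)-\pi_2^0\|_1\le8B\rho$. Therefore $c_1^l\tilde U_1\mathrm{soft}_2(\theta_2^l)$ differs from the real vector $\bar c^{\,l}U_1\pi_2^0$ by at most
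$$(1+\rho)^2(1+8B\rho)-1\le16B\rho.$$
Summing with the weights gives a difference of at most $16B^2\rho=1$.

It follows that $Z_i^m=\sum_p\pi_i^0(p)e^{\theta_i^m(p)}$ has argument in $[-1,1]$ and modulus in $[e^{-B-1}/2,\,e^{B+1}]$. This proves the claim.

*Truncation.* Apply Cauchy's estimates to $\lambda\mapsto F_i^m(s;c_1,\lambda c_2,\lambda)$ on $|\lambda|\le R$. They show that the Taylor polynomial of total degree $j$ at $(c_1,0,0)$, evaluated at $(c_1,c_2,1)$, has error at most $(B+3)R^{-j}$. We have
$$\ln\frac{2nW(B+3)}{\gamma}=O(N\ln N+\ln R),\qquad \ln R\ge\sqrt N\ln N.$$
So some $j=O(\sqrt N)$ gives the required accuracy.

*Computation.* Consider the pairs $(s',k)$ such that some path from $s$ to $s'$ has $\sum k_e=k$. There are $O(n^3/\delta)$ of them. For each pair, in reverse order of the states, we compute the degree-$j$ Taylor polynomials of all $F_i^m(s';\cdot)$ at the base point $(e^{-\delta k}c_1,0,0)$.

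At this base point agent 2 keeps her initial strategy. The clocks passed along $e$ are therefore exactly $(e^{-\delta(k+k_e)}c_1,0)$, the base point of a pair already treated.

Proceed through $m=1,\dots,M$. Substitute the expansions of the successors' clocks at stages $l<m$ into their stored polynomials. Then (5) and (6) give the expansions of $F_i^m$ and $\sigma_i^m$, and the deformed (4) gives those of the successors' clocks at stage $m$. Each substituted series has the correct base point as its constant term, so truncation at degree $j$ loses no coefficient of degree at most $j$. A polynomial has at most $(2M+2)^j$ coefficients. The total number of arithmetic operations is thus $\mathrm{poly}(n)N^{O(\sqrt N)}$.

*Rounding.* On (8), the probabilities $\sigma_i^m$ at the first state are bounded by 2, by (3). The successors' clocks are therefore bounded too. The expansions of these functions and of $F_i^m$ have coefficients $O(B\rho^{-j})$. Every other polynomial used comes from these through a bounded number of substitutions, sums, products, exponentials, logarithms and quotients. The constant term of every $Z$ lies in $[e^{-B},e^B]$. Each such operation thus magnifies small errors by at most $2^{\mathrm{poly}(n,N)}$. The operations have depth $O(nM)$, so $\mathrm{poly}(n,N)$ bits of precision suffice. ∎

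Algorithm 1 stores a set $\mathcal T$ of histories closed under prefixes. Its *frontier* consists of the non-terminal children of members of $\mathcal T$ that are not in $\mathcal T$.

> **Algorithm 1:** predict $x_i(q,T)$
>
> 1. Let $\mathcal T$ consist of the history of $q$ and its prefixes.
> 2. For $m=1,\dots,M$:
>    - If at some frontier history each agent has had a clock above $\delta$ at some stage $l<m$, add that history to $\mathcal T$ and restart Step 2.
>    - Evaluate $F_1^m,F_2^m$ on the frontier by Lemma 7, setting the clock components $l\ge m$ to zero.
>    - Apply (5)–(6) upward in $\mathcal T$, rounding each $Z_1^m(h,a)$ and $Z_2^m(h,a)$ to a rational within a factor $e^{\pm\gamma/(2W)}$.
>    - Apply (4) downward to obtain the clocks of stage $m$.
> 3. Return the product of agent $i$'s stage-$M$ probabilities along $q$.

**Theorem 8.** *Given a two-agent Markov game with total absolute rewards at most one and fully mixed Markov initial strategies, Algorithm 1 solves Prediction in time $\mathrm{poly}(n)\,2^{O(\sqrt N\log N)}$.*

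*Proof.* Extend a run to the whole tree by applying the exact recursion outside $\mathcal T$. The approximations amount to changing $\varphi_i^m(h,a)$ by at most $\gamma/W$ for each $h\in\mathcal T$. By Lemma 2, as long as $|\mathcal T|\le W$, the run is an initial part of (7) with errors at most $\gamma$.

By Lemma 5 and (2), its clocks are within $\Gamma\gamma\le\delta/2$ of those of the scheme without errors. Every history added to $\mathcal T$ is therefore among those counted in Lemma 6. Hence $|\mathcal T|$ never exceeds $W$, and there are at most $W$ runs. The last run has output error at most $\varepsilon/2+\Gamma\gamma\le\varepsilon$.

There are $O(nMW^2)$ calls to Lemma 7, and $W=\mathrm{poly}(n)N^{O(\sqrt N)}$. The rounded values have logarithms of size $O(B)$ and need $\mathrm{poly}(n,N)$ bits. So do the clocks, which are products along paths. ∎

## Analyzing the hardness of prediction

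The square root in Theorem 8 balances about $2^{O(k)}$ stored histories against an expansion of degree about $N/k$. We now build a game that forces this balance. It has $2^{\Theta(L)}$ histories with clocks $2^{-\Theta(L)}$, and it hides the answer in a term of degree $\Theta(L)$. An unstable equilibrium amplifies that term in time $O(L^2)$.

**Theorem 9.** *Given*

- *a two-agent Markov game with total absolute rewards at most one, at most two actions per agent and state, and uniform initial strategies,*
- *a time $T$ written in unary,*

*it is NP-hard to distinguish whether a given first action of agent 2 has probability at least $0.99$ or at most $0.01$ at time $T$. Under ETH, this cannot be done in time $\mathrm{poly}(n)\,2^{T^\alpha}$ for any $\alpha<1/2$.*

*Proof.* We use the quasi-linear PCP theorem (Dinur 2007). For some constant $g\in(0,1)$, it maps a 3CNF formula with $k$ clauses, in polynomial time, to one with $m\le k\,\mathrm{polylog}\,k$ clauses. If the input is satisfiable, so is the output (the *yes* case). Otherwise, every assignment satisfies at most $(1-g)m$ clauses of the output (the *no* case). Under ETH, satisfiability of the input cannot be decided in time $2^{o(k)}$ (Impagliazzo, Paturi and Zane 2001). Both claims therefore follow from a polynomial reduction with $T=O(m^2)$.

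For each clause, fix three variables that include its variables, and list their assignments that satisfy it. This gives $L$ *terms*, with $m\le L\le8m$. The number $\mathrm{sat}(z)$ of terms that agree with an assignment $z$ equals the number of clauses it satisfies. Add unused variables so that there are $v=3L$ variables. By repeating clauses, we may assume that $L$ exceeds any given constant.

**The game.** A *timer of length $k$* is a chain of $k$ states at which agent 1 chooses to stop or go. Stopping ends the game. After the $k$-th go, the timer *fires*: she receives $1/2$ and the game ends. If her cumulative clock at the timer is $C$, then

$$Z_1=1-2^{-k}+2^{-k}e^{C/2},\qquad\Pr(\text{fire})=2^{-k}e^{C/2}/Z_1.\tag{9}$$

The game has parameters $\Delta,D,k_0,\beta$ and four parts.

1. The agents simultaneously choose $a,b\in\{\pm1\}$. Agent 1 receives $ab/2$ and agent 2 receives $-\beta b/2$. A fair coin leads to Part 2 or Part 3.
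2. Agent 1 plays a timer of length $k_0$. If it fires, agent 2 receives $ab/2$.
3. Agent 1 assigns the variables in turn. Whenever term $j$ prescribes a value for a variable, attach timers of lengths $(2j-1)\Delta$ and $(2j+1)\Delta$ to that value, and two timers of length $2j\Delta$ to the opposite value. After each choice, chance either enters a timer attached to the chosen value or moves on. Both values have equally many timers, and an assignment meets $6L$ in total. Set the chance probabilities so that each is entered with probability $1/(12L)$, counted from the start of this part. With probability $1/2$, play reaches Part 4.
4. Agent 2 chooses signs $b_1,\dots,b_{D-1}$ in turn, and $b_D$ is set so that $\prod_kb_k=b$. Each sign pays her $\eta b_k$, where $\eta=1/(2D)$.

A state records only $a$, $b$, the position in the game and the running product of signs. The total absolute reward of each agent is at most one if $\beta\le1$.

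The constant integer $\Delta$ is chosen after Lemma 10. We then take $D=cL$ for a constant integer $c\ge200\Delta$ with $(1+g/4)^c\ge32$ and $(1-g/4)^c\le1/32$. Put
$$\xi_1=(2L+1)\Delta,\qquad T_1=96L\xi_1\ln2,\qquad T_2=T_1+L^2,\qquad T_3=T_1+3L^2.$$
Choose $k_0$ so that $t_0=8k_0\ln2$ lies in $[T_1+2L^2,\,T_1+2L^2+12]$. Choose a rational
$$\mu=(1+o(1))\;\eta\cdot12L\ln2\cdot2^{-v}\cdot16\Delta m(1-g/2),$$
and let $\beta=\mu^D$. Finally, let $T$ be an integer exceeding $T_3+32\ln(1/\beta)$ by at most 2. Then $\mu=\Theta(L2^{-v})$, $\beta\le2^{-cL^2}$ and $T=O(L^2)$. The game can be built in polynomial time.

**Agent 1 scans the terms.** Let $\sigma_1(a)$ and $\sigma_2(b)$ be the probabilities at the root, and put
$$\tau_b=\int_0^t\sigma_2(b)\,dt',\qquad\xi_b=\frac{\tau_b}{48L\ln2}.$$
By (9), a timer of length $k$ in Part 3 has $Z_1=1-2^{-k}+2^{\xi_b-k}$. The continuation after a variable contributes the same factor to both of its values in (6). So agent 1 assigns the variables independently, with a joint law $r_z(\xi_b)$.

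Over time she produces a mixture of product distributions, one per term. A related encoding underlies the hardness of finding a most probable string of a hidden Markov model (Lyngsø and Pedersen 2002).

**Lemma 10.** *With absolute implied constants, $r_z(\xi)=O(2^{-v})$ and $|r_z'(\xi)|=O(L2^{-v})$ for all $\xi\ge0$. If $L\ge\Delta$ and $|\xi-\xi_1|\le L$, then*
$$2^v\int_0^\xi r_z=16\Delta\,\mathrm{sat}(z)+O(L).$$

*Proof.* Omitting the summands $-2^{-k}$ from all timers changes the log-odds of the variables by $O(2^{-\Delta})$ in total. After this omission, term $j$ favors each of its three prescribed values by the log-odds
$$\psi_j=\ln\frac{(1+2^{y+\Delta})(1+2^{y-\Delta})}{(1+2^y)^2},\qquad y=\xi-2j\Delta.$$
This function is even in $y$. Taking $y\le0$ shows that $0\le\psi_j\le2^{\Delta-|y|}$ and $e^{\psi_j}\ge2^{\Delta-|y|-2}$.

Call the interval $|y|\le\Delta$ *slot $j$*, and let $d=\Delta-|y|$ there. The other $\psi_{j'}$ sum to $O(2^{-d})$. Since $\ln r_z$ is 1-Lipschitz in each log-odds, dropping them changes $r_z$ by a factor $e^{O(2^{-d})}$. What remains assigns the three prescribed values with probability $1-O(2^{-d})$ and the other variables uniformly. Hence, in slot $j$,
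$$2^vr_z=8\cdot\mathbf 1[z\text{ agrees with term }j]+O(2^{-d}).$$
Outside the slots, $\sum_j\psi_j=O(1)$, so $2^vr_z=O(1)$. Each slot has length $2\Delta$, and its error term integrates to $O(1)$. This gives the integral. Finally, each of the $12L$ timers contributes at most $\ln2$ to $|(\ln r_z)'|$. ∎

We fix $\Delta$ so large that the error $O(L)$ is at most $g\Delta m$.

**Agent 2 detects the best assignment.** Let $X$ and $Y$ be the log-odds of $+1$ at the root for agents 1 and 2, and let $A(t)=\max_{t'\le t}|Y(t')|$. Let $p(t)$ be the average over $b=\pm1$ of the firing probability in Part 2.

**Lemma 11.** *On $[0,T]$ we have*

$$\dot X=\tanh\frac Y2,\qquad Y=S-\beta t+J+E,\qquad J(t)=\frac12\int_0^tp\tanh\frac X2\,dt',\tag{10}$$

*where $S$ is nondecreasing, $0\le S\le2^{O(L)}\beta$ and $|E|\le2^{-L}A$. Moreover:*

- *$|X|,|Y|\le2^{-L}$ on $[0,T_3]$;*
- *$S(T_1)\ge2^{5L}\beta$ in the yes case;*
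- *$S(T_3)\le2^{-L}\beta$ in the no case.*

*Proof.* The factors $Z_1$ below the root do not depend on $a$. Thus only the reward in Part 1 affects $X$, which gives its equation. For agent 2, Parts 1 and 2 contribute $-\beta t$ and $J$ to $Y$.

Her cumulative clock on entering Part 4 after $a,b,z$ is
$$C_{abz}=\frac14\int_0^t\sigma_1(a)\,r_z(\xi_b)\,dt'=O(2^{-v}T).$$
Averaging over the signs with product $b$ gives
$$Z_2=\cosh^D(\eta C_{abz})+b\sinh^D(\eta C_{abz}).$$
The remaining contribution to $Y$ is therefore $S+E$, where
$$S=\sum_{a,z}\ln\frac{1+\tanh^D(\eta C_{a,+,z})}{1-\tanh^D(\eta C_{a,-,z})},\qquad E=D\sum_{a,z}\ln\frac{\cosh(\eta C_{a,+,z})}{\cosh(\eta C_{a,-,z})}.$$
The function $S$ is nonnegative and nondecreasing. Since $\eta C_{abz}=O(\mu)$, it is at most $2^{O(L)}\beta$.

We have $|\xi_+-\xi_-|\le TA$, so Lemma 10 gives $|C_{a,+,z}-C_{a,-,z}|=O(LT^22^{-v}A)$. Using $|(\ln\cosh y)'|\le|y|$ and summing $2^{v+1}$ terms, we get
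$$|E|\le\mathrm{poly}(L)\,2^{-v}A\le2^{-L}A.$$

Let $V(t)=A(t)+\max_{t'\le t}|X(t')|$. By (10), $V(t)\le2^{O(L)}\beta+\frac12\int_0^tV$. Since $T_3\le140\Delta L^2$ and $\beta\le2^{-200\Delta L^2}$, Grönwall's inequality gives $V(T_3)\le2^{-L}$.

Up to time $T_3$, the root probabilities are thus $1/2+O(2^{-L})$. For $t\in[T_1,T_3]$ this gives $|\xi_b-\xi_1|\le L$ and, by a change of variable,
$$C_{abz}=(1+o(1))\,12L\ln2\int_0^{\xi_b}r_z.$$
Apply Lemma 10. In the yes case, a satisfying assignment has $\tanh(\eta C_{abz})\ge(1+g/4)\mu$ at time $T_1$, so $S(T_1)\ge2^{5L}\beta$. In the no case, every assignment has $\eta C_{abz}\le(1-g/4)\mu$ at time $T_3$, so $S(T_3)\le6\cdot2^{v-5L}\beta\le2^{-L}\beta$. ∎

**The root amplifies the answer.** Let $\chi=1$ in the yes case and $\chi=-1$ in the no case. It remains to prove $\chi Y(T)\ge5$, since $1/(1+e^{-5})>0.99$. Write $G=S-\beta t$ and $\hat G(t)=\max_{t'\le t}|G(t')|$.

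The timer in Part 2 has cumulative clock $\tau_b/2$. For $t\le T_2$ we have $\tau_b=t/2+o(1)$, so (9) gives $p\le2e^{-L^2/8}$. At every time, one of $\tau_+,\tau_-$ is at least $t/2$, so $p\ge1/4$ for $t\ge t_0$.

On $[0,T_2]$, we use $|X|\le TA$ to obtain $|J|+|E|\le2^{1-L}A$. Hence $A\le2\hat G$ and $|Y-G|\le(S+\beta t)/2$. This has the following consequences.

- In the yes case, $Y\ge-2\beta T$ on $[0,T_2]$ and $Y\ge2^L\beta$ on $[T_1,T_2]$.
- In the no case, $Y\le\beta(1-t/2)$ on $[0,T_2]$.

On this interval $\tanh(Y/2)$ lies between $Y/4$ and $Y/2$. Integration shows that $\chi X(T_2)>0$ in both cases, and also $\chi Y(T_2)>0$.

Now consider any $t\in[T_2,T]$ such that $\chi Y>0$ on $[T_2,t)$. On this interval, $\chi X$ and $\hat J=\chi(J-J(T_2))$ are nonnegative and nondecreasing. Equation (10) gives $A\le2(\hat G+\hat J)$ and
$$\chi Y\ge\chi G+\hat J-2^{2-L}(\hat G+\hat J).$$
Therefore

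$$\chi Y\ge\hat G/4+\hat J/2\quad\text{whenever}\quad\chi G\ge\hat G/2\ \text{ or }\ \hat J\ge4\hat G.\tag{11}$$

By Lemma 11, the first condition holds on $[T_2,T_3]$ in both cases, with $\hat G\ge4\beta$. So $\chi Y$ cannot vanish there, and in fact $\chi Y\ge\beta$. In particular, $\chi X(t_0)\ge\beta$.

After $t_0$, as long as the inequality in (11) holds,
$$\frac{d\hat J}{dt}\ge\frac{\min(\chi X,1)}{32},\qquad\frac{d(\chi X)}{dt}\ge\frac{\min(\hat J,1)}{8}.$$
Thus $w=\min(\hat J,\chi X)$ satisfies $w(t_0+32)\ge\beta$, and $\dot w\ge\min(w,1)/32$ almost everywhere. Since $\hat G(T)\le2^{O(L)}\beta$, we get
$$\hat J(T_3)\ge\min\bigl(1,\;\beta e^{(L^2-44)/32}\bigr)\ge4\hat G(T).$$
From $T_3$ onward the second condition in (11) applies, so the inequality persists until $T$. By the choice of $T$, we have $w(T)\ge10$, and hence $\chi Y(T)\ge5$. This proves Theorem 9. ∎

## Conclusions and future works

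We determined how far the continuous-time sequence-form replicator dynamics can be compressed in two-agent Markov games with Markov initial strategies. In the worst case, exact rational systems save at most a factor $2+o(1)$ in dimension. Prediction with constant error does not need the tree: it costs $\mathrm{poly}(n)\,2^{T^{1/2+o(1)}}$, and the exponent $1/2$ is optimal under ETH.

The logarithmic factors in the exponent remain open. Our hard games are general-sum and sensitive to exponentially small changes of the rewards. We do not know whether prediction stays hard in zero-sum games, or in the repetition of a single matrix game.

## Appendix

### Relation between normal-form and sequence-form dynamics

*Proof of Lemma 2.* Fix the set of sequences played by a plan $p$. Its initial probability is the product of $\sigma_i^0$ over these sequences. In the corresponding product of the probabilities (6), every $Z_i(h)$ cancels except the one at the root. What remains is the initial probability times $e^{\theta(p)}/Z_i(\text{root})$. This proves the first assertion. Summing over the possible sets proves the second at the root, and the same argument applies in each subgame. ∎

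Let $v_i(h,a)=\sum_{e\in E_i(h,a)}u_i(e)c_i(he)$ be the sequence-form payoff vector. Let $g_q(q')$ be the probability of playing $q'$ given that $q$ is played. Differentiating (1) gives
$$\dot x_i(q)=x_i(q)\,(g_q-x_i)^{\mathsf T}v_i.$$
By Lemma 2, these conditional probabilities are those of a behavioral strategy. They are therefore the vectors $g_q$ constructed by Gatti, Panozzo and Restelli (2013, Algorithm 1), and the displayed equation is their continuous-time dynamics.

### Proof of Lemma 5

Write (1) as $\dot\theta=\Phi(\theta)$. By (2), $\Phi$ is 1-Lipschitz on real vectors in the sup norm, and it is bounded by 1 there. By (3) and Cauchy's existence theorem, $\Phi(\theta(t))$ extends holomorphically, with norm at most 2, to the disc of radius $1/2$ around each real time.

Let $K=c_0N^2$ for a large constant integer $c_0$, and put $\Lambda=\lceil1+\ln K\rceil$ and $\omega=6\Lambda$. Divide $[0,T]$ into intervals of length $1/\omega$. Let $I$ denote interpolation at $K$ Chebyshev nodes in each interval. Its operator norm is at most $1+\frac2\pi\ln K\le\Lambda$ (Rivlin 1974). Comparing with the Taylor polynomial at each midpoint gives
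$$\|I\Phi(\theta)-\Phi(\theta)\|_\infty\le3(1+\Lambda)6^{-K}\le2^{-K}.$$

On the grid consisting of the nodes and $T$, iterate
$$\theta^{(0)}=0,\qquad\theta^{(k+1)}(t)=\int_0^tI\Phi(\theta^{(k)})\,dt',\qquad 0\le k<K.$$
The stages are the pairs $(k,t)$, ordered by $k$, with $(K,T)$ last. This has the form (7) with $B=\Lambda T$. The weights are integrals of Lagrange polynomials and can be computed to any number of bits in polynomial time.

In the norm $\max_te^{-\omega t}\|\cdot\|_\infty$, the operator $\int I$ has norm at most $e\Lambda/\omega\le1/2$. The distance $\epsilon_k$ from the true solution therefore satisfies $\epsilon_0\le T$ and $\epsilon_{k+1}\le\epsilon_k/2+T2^{-K}$. The final error in the sup norm is at most $3T2^{-K}e^{\omega T}\le\varepsilon/2$.

By the same contraction, errors of size $\gamma$ change every iterate by at most $2\gamma e^{\omega T}$. We may take any integer $\Gamma$ between $2e^{\omega T}$ and $3e^{\omega T}$, which is $2^{O(N\log N)}$. ∎
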